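# A Multistage View on Constraint Satisfaction: A Dichotomy for Keeping k Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint satisfaction in the multistage model. The input is a sequence of formulas over a fixed language $\Gamma$, each with its own set of variables, and an integer $k$. We look for a sequence of solutions in which any two consecutive solutions agree on at least $k$ shared variables. If all stages have the same $n$ variables and $d$ of them may change per step, then $k=n-d$.

We classify this problem for every finite language with constants over any finite domain. If $\Gamma$ has a Mal'tsev polymorphism, then the problem is fixed-parameter tractable regarding $k$, is solvable in randomized $2^{O(k)}N^{O(1)}$ time on inputs of size $N$, and has a polynomial-time constant-factor approximation. All of this holds for any number of stages. Otherwise, three stages suffice for W[1]-hardness and, under the randomized ETH, for inapproximability within a polynomial factor.

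If all stages must have the same variables, the same dichotomy holds whenever no three values generate the domain. In that setting we also classify all finite Boolean languages regarding $n-d$, and find one more nontrivial tractable class.

## 1 Introduction

A constraint satisfaction problem (CSP) asks for an assignment of values to variables that satisfies given constraints. For every finite set $\Gamma$ of permitted relations over a finite domain, $\mathrm{CSP}(\Gamma)$ is polynomial-time solvable or NP-complete [3, 20, 21]. In the multistage model [7, 11], an instance evolves over time and consecutive solutions must resemble each other. Fluschnik [8] showed that this requirement makes even 2-SAT hard. We consider it for arbitrary languages.

**Multistage CSP($\Gamma$)** (MsCSP($\Gamma$))

**Input:** $\Gamma$-formulas $\phi_1,\dots,\phi_\tau$ over variable sets $X_1,\dots,X_\tau$, where $\tau\ge2$, and an integer $k\ge 0$.

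**Question:** Are there assignments $f_1,\dots,f_\tau$ such that

1. $f_i$ is a solution to $\phi_i$ for each $i\le\tau$, and
2. $|\{x\in X_i\cap X_{i+1}\mid f_i(x)=f_{i+1}(x)\}|\ge k$ for each $i<\tau$?

The *value* of a sequence of solutions is the largest $k$ satisfying condition 2. The optimization version maximizes the value.

An instance has a *common variable set* if $X_1=\dots=X_\tau$. With $n$ variables, condition 2 then permits $d=n-k$ changes per step. This is the setting of [8], where $k$ appears as the dual parameter $n-d$.

**Motivation.** Multistage 2-SAT is in XP and W[1]-hard regarding $n-d$ [8]. Its special case Multistage 2-Coloring is fixed-parameter tractable regarding $n-d$ [9], because swapping the two colors always lets one keep half of the values. That argument fails as soon as variables can be fixed to constants. One purpose of multistage satisfiability is to serve as a modeling language for other multistage problems. For that purpose one needs to know which constraints make stability easy to achieve, and why.

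**Our Contributions.** A *Mal'tsev operation* is a ternary operation $p$ with $p(x,y,y)=p(y,y,x)=x$. Linear equations and, more generally, coset constraints over a finite group are preserved by such an operation. We prove that these operations mark the border of tractability.

**Theorem 1.1.** *Let $\Gamma$ be a finite language with constants over a finite domain $D$, and let $N$ denote the input size.*

*(a) If $\Gamma$ has a Mal'tsev polymorphism, then MsCSP($\Gamma$) is fixed-parameter tractable regarding $k$. It is solvable in randomized $|D|^{4(|D|-1)k}N^{O(1)}$ time. The optimal value can be approximated within the factor $4|D|^{4(|D|-1)}$ in deterministic polynomial time.*

*(b) Otherwise, MsCSP($\Gamma$) is W[1]-hard regarding $k$, even if $\tau=3$. Moreover, for some $\delta>0$ it has no polynomial-time $N^{\delta}$-approximation unless the randomized ETH fails.*

Together with the CSP dichotomy and Lemma 2.3, this gives the following picture.

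| Language with constants | Parameter $k$ | Maximizing the value |
|---|---|---|
| Mal'tsev | FPT (Thm. 5.1), randomized $2^{O(k)}N^{O(1)}$ (Thm. 4.1) | constant factor (Thm. 6.1) |
| not Mal'tsev, CSP in P | XP, W[1]-hard for $\tau=3$ (Thm. 3.1) | no factor $N^\delta$ under the randomized ETH (Thm. 3.1) |
| CSP NP-complete | NP-hard for $k=0$ | feasibility is NP-hard |

Part (b) holds for a common variable set whenever no three values generate $D$. This covers all languages with arbitrary lists over at least four values. Some such condition is needed. In Section 7 we classify all finite Boolean languages for a common variable set, and there the languages that are both Horn and dual Horn become tractable as well.

The main tool is a property of Mal'tsev solution spaces that does not mention stages (Theorem 4.2). Assign the variables one by one, each time choosing uniformly among the values that can still be extended to a solution. Then *every* extendable assignment to $r$ variables is hit with probability $2^{-O(r)}$, regardless of the size of the formula. Among languages with constants, this property characterizes the Mal'tsev ones. It lets us replace each stage by a short list of solutions, chosen without looking at the other stages.

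**Related Work.** The closest results are the two cases from [8, 9] mentioned above. Lemma 2.3 adapts the XP-algorithm of [8]. Maximizing the overlap of consecutive solutions has been studied for matchings [1] and other subgraph problems [6]. Kellerhals, Renken, and Zschoche [14] replace stages by small representative families in order to find *diverse* sequences.

Several one-stage classifications are related. They concern maximizing the number of ones [15] and its extension to larger domains [13], solutions of prescribed size [5], and few violated constraints [17]. Affine and coset constraints are among the approximable cases in [13, 15], and Biclique is a source of hardness in [5]. Simultaneous Max CSP has no nonzero approximation factor for superlogarithmically many objectives under the ETH [2]. In our problem each stage takes part in only two objectives.

We borrow three technical ideas. Tracking pairs of solutions that agree on a prefix goes back to Bulatov and Dalmau [4]. The local test for Mal'tsev operations is due to Freese and Valeriote [10]. Our lists of solutions are constrained analogues of universal sets [19].

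## 2 Preliminaries

Throughout, the domain $D$ with $|D|\ge2$ and the finite language $\Gamma$ are fixed. We set
$$\gamma:=|D|^{-(|D|-1)}.$$

**Constraint Satisfaction.** A $\Gamma$-formula $\phi$ over $X$ is a conjunction of constraints $R(x_1,\dots,x_m)$ with $R\in\Gamma$ and $x_1,\dots,x_m\in X$. Variables may repeat within a constraint. We write $\mathrm{Sol}(\phi)\subseteq D^X$ for the set of solutions. A partial assignment is *extendable* if some solution extends it. A language *with constants* contains the unary relation $\{a\}$ for every $a\in D$. Imposing this relation on a variable *pins* it to $a$.

A *polymorphism* of $\Gamma$ is an operation on $D$ under whose coordinatewise application every relation of $\Gamma$ is closed. Every set $\mathrm{Sol}(\phi)$ is then closed under it as well. Projections and compositions of polymorphisms are polymorphisms. If $\Gamma$ has constants, then every polymorphism satisfies $p(x,\dots,x)=x$.

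**Observation 2.1.** *Let $p$ be a Mal'tsev polymorphism and let $s,u,v$ be solutions. Then $p(s,u,v)$ is a solution. It agrees with $s$ wherever $u$ and $v$ agree, and it agrees with $v$ wherever $s$ and $u$ agree.*

If $\Gamma$ has a Mal'tsev polymorphism, then $\mathrm{CSP}(\Gamma)$ is polynomial-time solvable [4]. A Mal'tsev operation also preserves all constants, so extendability can be tested in polynomial time.

**Parameterized Algorithmics.** A problem is fixed-parameter tractable (FPT) regarding $k$ if it is solvable in $g(k)N^{O(1)}$ time for a computable function $g$. It is in XP if it is solvable in $N^{g(k)}$ time. The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT with $n$ variables in $O(2^{cn})$ time.

**Preprocessing and Dynamic Programming.** Our algorithms first reject the instance if some stage is unsatisfiable. They end with one of the following two routines.

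**Lemma 2.2.** *Given nonempty lists $F_i\subseteq\mathrm{Sol}(\phi_i)$ of length at most $M$, a sequence of maximum value in $F_1\times\dots\times F_\tau$ can be found in $M^2N^{O(1)}$ time.*

*Proof.* For $i=1,\dots,\tau$ and each $f\in F_i$, compute the best value of a partial sequence ending in $f$ by trying all predecessors. ∎

**Lemma 2.3.** *Assume that extendability can be tested in polynomial time. Given sets $W_i\subseteq X_i\cap X_{i+1}$ of size at most $w$, one can decide in $(w|D|)^{2k}N^{O(1)}$ time whether some sequence of solutions has at least $k$ agreements within $W_i$ for every $i<\tau$.*

*Proof.* Build a digraph with layers $0,\dots,\tau$. Layers $0$ and $\tau$ contain only the empty assignment. Every other layer $i$ contains all assignments to $k$-element subsets of $W_i$. Add an arc from $\alpha$ in layer $i-1$ to $\beta$ in layer $i$ if some solution to $\phi_i$ extends both. The required sequence exists if and only if there is a path from layer $0$ to layer $\tau$. ∎

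In particular, MsCSP($\Gamma$) is in XP whenever $\Gamma$ has constants and $\mathrm{CSP}(\Gamma)$ is polynomial-time solvable.

## 3 Without a Mal'tsev Polymorphism: W-Hardness and Inapproximability

In this section we prove part (b) of Theorem 1.1. A triple $u\in D^3$ *generates* the set of all values $p(u)$, where $p$ ranges over the ternary polymorphisms of $\Gamma$.

**Theorem 3.1.** *Let $\Gamma$ have constants and no Mal'tsev polymorphism. Then MsCSP($\Gamma$) with $\tau=3$*

1. *is W[1]-hard regarding $k$, and*
2. *for some $\delta>0$ has no polynomial-time $N^\delta$-approximation unless the randomized ETH fails.*

*If no triple generates $D$, then both statements hold for instances with a common variable set.*

We reduce from the following problem.

**Balanced Biclique**

**Input:** A bipartite graph $G=(U,V,E)$ and an integer $k$.

**Question:** Are there $k$ vertices in $U$ and $k$ vertices in $V$ with all edges between them present?

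This problem is W[1]-hard regarding $k$ [18]. Moreover, for every $\varepsilon>0$ there is a $\delta'>0$ such that the largest such $k$ cannot be approximated within $|U\cup V|^{\delta'}$ in polynomial time, unless SAT has a randomized $2^{n^\varepsilon}$-time algorithm [16].

The gadget comes from the local test of Freese and Valeriote [10]. We include its short proof.

**Lemma 3.2.** *If $\Gamma$ has constants and no Mal'tsev polymorphism, then there are $a,b,c,d\in D$ such that no polymorphism $p$ satisfies both $p(a,b,b)=a$ and $p(c,c,d)=d$.*

*Proof.* For nonempty $S,T\subseteq D^2$, say that $p$ *serves* $(S,T)$ if $p(x,y,y)=x$ for all $(x,y)\in S$ and $p(y,y,x)=x$ for all $(x,y)\in T$. Suppose that every pair of singletons is served by a polymorphism. We show by induction on $|S|+|T|$ that every pair is served. For $S=T=D^2$ this gives a Mal'tsev polymorphism, a contradiction.

By symmetry, assume $|S|\ge2$, and pick $(a,b)\in S$. Let $p_1$ serve $(S\setminus\{(a,b)\},T)$, and put $a':=p_1(a,b,b)$. Let $p_2$ serve $(\{(a,a')\},T)$. Define
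$$p(x,y,z):=p_2\bigl(x,\ p_1(x,y,y),\ p_1(x,y,z)\bigr).$$
Then $p(a,b,b)=p_2(a,a',a')=a$. For every other $(x,y)\in S$ we get $p(x,y,y)=p_2(x,x,x)=x$. For $(x,y)\in T$ we get $p(y,y,x)=p_2(y,y,x)=x$. ∎

**Construction 3.3.** Fix $a,b,c,d$ as in Lemma 3.2. Let $\psi$ be the standard indicator formula (see [12]). It has a variable $z_u$ for each $u\in D^3$. For each $m$-ary $R\in\Gamma$ and all $r,s,t\in R$, it has the constraint
$$R(z_{(r_1,s_1,t_1)},\dots,z_{(r_m,s_m,t_m)}).$$
The solutions to $\psi$ are exactly the ternary polymorphisms.

Call $z_{(a,b,b)}$ and $z_{(c,c,d)}$ the left and the right *port*. They are distinct, since otherwise $a=b=c=d$, contrary to Lemma 3.2. The three projections give the ports the values $(a,c)$, $(b,c)$, and $(b,d)$. No solution gives them the values $(a,d)$.

Given $G=(U,V,E)$, construct three stages.

- The formula $\phi_1$ has the variables $U$, all pinned to $a$.
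- The formula $\phi_2$ contains the variables $U\cup V$. For each non-edge $(x,y)\in U\times V$, it contains a copy of $\psi$ with left port $x$, right port $y$, and otherwise fresh variables.
- The formula $\phi_3$ has the variables $V$, all pinned to $d$. ⋄

**Lemma 3.4.** *The graph $G$ has a biclique with $k$ vertices on each side if and only if the instance from Construction 3.3 has a sequence of solutions of value at least $k$.*

*Proof.* $(\Rightarrow)$ Let $(U',V')$ be such a biclique. In stage two, assign $a$ to $U'$, $b$ to $U\setminus U'$, $d$ to $V'$, and $c$ to $V\setminus V'$. The ports of every copy of $\psi$ receive $(a,c)$, $(b,c)$, or $(b,d)$. Hence the assignment extends to a solution. It agrees with stage one on $U'$ and with stage three on $V'$.

$(\Leftarrow)$ The solution $f_2$ assigns $a$ to at least $k$ vertices of $U$ and $d$ to at least $k$ vertices of $V$. No non-edge joins these two sets, because its copy of $\psi$ would be violated. ∎

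*Proof of Theorem 3.1.* Construction 3.3 runs in polynomial time and preserves the optimal value by Lemma 3.4. This proves both statements.

Now assume that no triple generates $D$. Add an isolated vertex to each side of $G$, which does not change the optimum. Every variable of $\phi_2$ now plays the role of some $z_u$, so there is a value that it takes in no solution.

Let all stages use the variables of $\phi_2$. In stage one, pin each variable outside $U$ to such an unattainable value. In stage three, do the same for each variable outside $V$. The added variables contribute no agreements, so Lemma 3.4 remains valid. ∎

**Remark 3.5.** If $\Gamma$ contains all unary relations, then a triple generates only its own entries. For $|D|\ge4$, no triple then generates $D$.

## 4 Single-Exponential Time Regarding the Number of Non-Changes

In Sections 4 to 6, the language $\Gamma$ has a Mal'tsev polymorphism $p$. It need not have constants. We begin with the randomized algorithm.

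**Theorem 4.1.** *If $\Gamma$ has a Mal'tsev polymorphism, then there is a randomized algorithm for MsCSP($\Gamma$) with running time $\gamma^{-4k}N^{O(1)}$. It rejects every no-instance and accepts every yes-instance with probability at least $1/2$.*

### 4.1 Sampling One Stage

**Theorem 4.2.** *Let $\Gamma$ have a Mal'tsev polymorphism. Given a satisfiable $\Gamma$-formula, one can sample a solution in polynomial time such that, for every $r$, each extendable assignment to $r$ variables is extended with probability at least $\gamma^{r}$.*

**Construction 4.3.** Let $x_1,\dots,x_n$ be the variables, and let $g_0$ be the empty assignment. In step $i=1,\dots,n$, compute all values $a$ for which $g_{i-1}\cup\{x_i\mapsto a\}$ is extendable. Choose one of them uniformly at random to obtain $g_i$. Output $g_n$. ⋄

Fix an extendable assignment $\alpha$ to variables $y_1,\dots,y_r$. We call $\alpha$ *alive after step $i$* if some solution extends both $\alpha$ and $g_i$. We will show that only $O(r)$ steps can harm $\alpha$, and that these steps do not depend on the random choices.

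For $0\le i\le n$ and $1\le j\le r$, define
$$E_{i,j}:=\bigl\{(u(y_j),v(y_j))\ \big|\ u,v\text{ are solutions agreeing on }x_1,\dots,x_i\text{ and on }y_1,\dots,y_{j-1}\bigr\}.$$
Step $i$ is *critical* for $\alpha$ if $E_{i,j}\ne E_{i-1,j}$ for some $j$.

**Lemma 4.4.** *At most $r(|D|-1)$ steps are critical for $\alpha$. They can be computed in polynomial time.*

*Proof.* Let $D_j$ be the set of values that $y_j$ takes in solutions. The relation $E_{i,j}$ is reflexive and symmetric on $D_j$.

For transitivity, let $(u,v)$ and $(u',v')$ be witnessing pairs with $v(y_j)=u'(y_j)$. By Observation 2.1, the solution $p(v,u',v')$ takes the value $v'(y_j)$ at $y_j$. It agrees with $v$, and hence with $u$, on $x_1,\dots,x_i,y_1,\dots,y_{j-1}$. So $(u(y_j),v'(y_j))\in E_{i,j}$.

Thus $E_{0,j}\supseteq\dots\supseteq E_{n,j}$ is a chain of equivalence relations on $D_j$. Each strict inclusion increases the number of classes, so there are at most $|D|-1$ of them. Summing over $j$ gives the bound.

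Membership in $E_{i,j}$ is an extendability test on two copies of the formula that share the variables $x_1,\dots,x_i,y_1,\dots,y_{j-1}$. ∎

**Lemma 4.5.** *Suppose that $\alpha$ is alive after step $i-1$ and that step $i$ is not critical for $\alpha$. Then $\alpha$ is alive after step $i$, whichever value is chosen.*

*Proof.* Let $t$ be a solution extending $\alpha$ and $g_{i-1}$, and let $s_0$ be any solution extending $g_i$. For $j=1,\dots,r$, we construct a solution $s_j$ that extends $g_i$ and agrees with $\alpha$ on $y_1,\dots,y_j$.

The solutions $s_{j-1}$ and $t$ agree on $x_1,\dots,x_{i-1}$ and on $y_1,\dots,y_{j-1}$. Therefore
$$(s_{j-1}(y_j),\alpha(y_j))\in E_{i-1,j}=E_{i,j}.$$
Let $u,v$ witness membership in $E_{i,j}$, and put $s_j:=p(s_{j-1},u,v)$. By Observation 2.1, $s_j$ agrees with $s_{j-1}$ on $x_1,\dots,x_i,y_1,\dots,y_{j-1}$, and $s_j(y_j)=\alpha(y_j)$.

The solution $s_r$ extends both $g_i$ and $\alpha$. ∎

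*Proof of Theorem 4.2.* Initially, $\alpha$ is alive. By Lemma 4.5 it survives every non-critical step. If it is alive before a critical step, then at least one of the at most $|D|$ available values keeps it alive. By Lemma 4.4, it survives all steps with probability at least $|D|^{-r(|D|-1)}=\gamma^r$. In that case $g_n$ extends $\alpha$. ∎

**Remark 4.6.** The uniform distribution on solutions does not have this property. Take $R=\{(0,0),(1,1),(1,2)\}$. Complete the Mal'tsev identities on $\{0,1,2\}$ by letting $p$ return, on all remaining triples, the parity of the number of nonzero arguments. This operation preserves $R$. Yet in $\bigwedge_{i\le m}R(x,y_i)$, only one of the $2^m+1$ solutions has $x=0$.

**Remark 4.7.** For a language with constants and no Mal'tsev polymorphism, no distribution works, even for $r=2$. Apply Construction 3.3 to a perfect matching with edges $x_1y_1,\dots,x_my_m$. The $m$ assignments $\{x_i\mapsto a,\ y_i\mapsto d\}$ are all extendable in $\phi_2$, but no solution extends two of them. So one of them has probability at most $1/m$.

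### 4.2 From One Stage to Many

*Proof of Theorem 4.1.* For each stage, draw $M:=\lceil\gamma^{-2k}\ln(2\tau)\rceil$ independent solutions using Theorem 4.2. Apply Lemma 2.2 to these lists, and accept if the value found is at least $k$. The running time is as claimed, and no-instances are rejected.

Let $f_1,\dots,f_\tau$ have value at least $k$. For $i<\tau$, fix a set $K_i$ of $k$ variables on which $f_i$ and $f_{i+1}$ agree. Put $K_0=K_\tau=\emptyset$. The probability that no sample for stage $i$ agrees with $f_i$ on $K_{i-1}\cup K_i$ is at most
$$(1-\gamma^{2k})^M\le \frac1{2\tau}.$$
So with probability at least $1/2$, every stage has such a sample. The samples for stages $i$ and $i+1$ then agree on $K_i$. ∎

**Remark 4.8.** The exponent cannot be made $o(k)$ for all Mal'tsev languages unless the randomized ETH fails. Indeed, Boolean disequality is preserved by $x\oplus y\oplus z$. The reduction in [9, Proposition 9] excludes $2^{o(n)}$ time for two-stage 2-coloring, and $k\le n$.

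## 5 Deterministic Fixed-Parameter Tractability via Data Reduction

In this section we remove the randomness, at the price of a much worse dependence on $k$.

**Theorem 5.1.** *If $\Gamma$ has a Mal'tsev polymorphism, then MsCSP($\Gamma$) is fixed-parameter tractable regarding $k$.*

Assume $k\ge1$. As in Lemma 2.3, we maintain sets $W_i\subseteq X_i\cap X_{i+1}$ and count only agreements within them. Initially $W_i=X_i\cap X_{i+1}$. Put
$$q:=|D|^{2k+4},\qquad \rho:=q^{q(2k+1)}.$$
By Ramsey's theorem, every $q$-coloring of the pairs of a $\rho$-element set has a monochromatic subset of size $2k+1$.

Suppose that $|W_i|\ge\rho$, and choose $Y\subseteq W_i$ with $|Y|=\rho$. Let
$$S:=\{(f|_Y,g|_Y)\mid f\in\mathrm{Sol}(\phi_i),\ g\in\mathrm{Sol}(\phi_{i+1})\}.$$
We regard each $s\in S$ as a map $Y\to D^2$. Let $\mathrm{ag}(s)$ be the set of those $y$ for which the two entries of $s(y)$ are equal. The set $S$ is closed under $p$.

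An equivalence relation $\theta$ on $S$ is *admissible* if it has at most $|D|^{2k}$ classes and
$$u\mathrel\theta v\quad\Longrightarrow\quad p(s,u,v)\mathrel\theta s\qquad\text{for all }s,u,v\in S.$$
A variable $y\in Y$ is *needed* if there are an admissible $\theta$ and an $s\in S$ with $y\in\mathrm{ag}(s)$ such that $|\mathrm{ag}(s')|\le k$ for all $s'\mathrel\theta s$.

**Reduction Rule 5.2.** If $|W_i|\ge\rho$, choose $Y$ as above and delete from $W_i$ one variable of $Y$ that is not needed.

**Lemma 5.3.** *Some variable of $Y$ is not needed.*

*Proof.* Suppose that every $y\in Y$ is needed, with witnesses $\theta_y$ and $s_y$. Number the classes of each $\theta_y$, and order $Y$ linearly. Color a pair $y<z$ by
$$\bigl(s_y(z),\ s_z(y),\ \text{the number of the $\theta_y$-class of }s_z\bigr).$$
There are at most $q$ colors, so there is a monochromatic set $y_0<\dots<y_{2k}$.

Write $s_j$ for $s_{y_j}$ and $\theta$ for $\theta_{y_0}$. There are $u,v\in D^2$ such that $s_j(y_\ell)=u$ for $j<\ell$ and $s_j(y_\ell)=v$ for $j>\ell$. Moreover, $s_1,\dots,s_{2k}$ lie in one $\theta$-class.

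Define $t_0:=s_0$ and $t_j:=p(t_{j-1},s_{2j-1},s_{2j})$ for $j=1,\dots,k$. By admissibility, $t_k\mathrel\theta s_0$.

Fix $\ell\in\{0,\dots,k\}$ and follow the coordinate $y_{2\ell}$. Put $e:=s_{2\ell}(y_{2\ell})$, which is a pair of equal values.

- If $\ell=0$, then the coordinate starts with the value $e$.
- If $\ell\ge1$, then it starts with $u$. The steps $j<\ell$ give $p(u,u,u)=u$, and step $\ell$ gives $p(u,u,e)=e$.
- In both cases, every later step gives $p(e,v,v)=e$.

Hence $\mathrm{ag}(t_k)$ contains the $k+1$ variables $y_0,y_2,\dots,y_{2k}$. This contradicts the choice of $\theta$ and $s_0$. ∎

**Lemma 5.4.** *Reduction Rule 5.2 is correct.*

*Proof.* Deleting a variable $y$ from $W_i$ cannot turn a no-instance into a yes-instance.

Conversely, let $f_1,\dots,f_\tau$ be solutions with agreement sets $K_j\subseteq W_j$ of size $k$. Put $K_0=K_\tau=\emptyset$. If $y\notin K_i$, then there is nothing to show, so assume $y\in K_i$.

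Let $T:=\mathrm{Sol}(\phi_i)\times\mathrm{Sol}(\phi_{i+1})$. For $t=(f,g)\in T$, define
$$\pi(t):=(f|_Y,g|_Y),\qquad\kappa(t):=(f|_{K_{i-1}},g|_{K_{i+1}}).$$
Let $\theta$ consist of all pairs $(\pi(t_1),\pi(t_2))$ with $\kappa(t_1)=\kappa(t_2)$. For such $t_1,t_2$ and any $t\in T$, the element $t':=p(t,t_1,t_2)$ of $T$ satisfies
$$\kappa(t')=\kappa(t)\qquad\text{and}\qquad\pi(t')=p(\pi(t),\pi(t_1),\pi(t_2)).\tag{1}$$
If $\pi(t_1)=\pi(t)$, then $\pi(t')=\pi(t_2)$. So the elements that are $\theta$-related to $\pi(t)$ are exactly those in $\pi(\kappa^{-1}(\kappa(t)))$. It follows that $\theta$ is an equivalence relation with at most $|D|^{2k}$ classes. By (1) it is admissible.

Now take $t=(f_i,f_{i+1})$. We have $y\in\mathrm{ag}(\pi(t))$, and $y$ is not needed. Hence some $s'\mathrel\theta\pi(t)$ has $|\mathrm{ag}(s')|\ge k+1$. Choose $t'\in T$ with $\pi(t')=s'$ and $\kappa(t')=\kappa(t)$, and replace $(f_i,f_{i+1})$ by $t'$. The agreements on $K_{i-1}$ and $K_{i+1}$ are preserved, and there are at least $k$ agreements in $W_i\setminus\{y\}$. ∎

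*Proof of Theorem 5.1.* The set $S$ can be computed with $2|D|^{\rho}$ extendability tests. Given $S$, exhaustive search finds a variable that is not needed, in time depending only on $k$. After at most $N$ applications of the rule, all sets $W_i$ have fewer than $\rho$ elements. Lemma 2.3 then decides the instance. ∎

## 6 Constant-Factor Approximation for Any Number of Stages

In this section we use the sampler with $r=2$ only. This case can be derandomized in polynomial time.

**Theorem 6.1.** *Let $\Gamma$ have a Mal'tsev polymorphism. If all stages are satisfiable, then a sequence of solutions of value at least $\gamma^4/4$ times the optimum can be computed in deterministic polynomial time.*

Put $\eta:=\gamma^2/2$.

**Lemma 6.2.** *For a satisfiable formula, one can compute in polynomial time a nonempty list $F$ of solutions such that every extendable assignment to at most two variables is extended by at least $\eta|F|$ entries of $F$.*

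*Proof.* Let $A$ be the set of these assignments. We first show how to find, for any nonnegative weights $w$ on $A$, a solution that extends at least a $\gamma^2$-fraction of the weight.

Let $c_i(\alpha)$ be the number of steps after step $i$ that are critical for $\alpha$. During Construction 4.3, consider
$$\Phi_i:=\sum_{\alpha\text{ alive after step }i}w(\alpha)\,|D|^{-c_i(\alpha)}.$$
By Lemma 4.4, this sum is computable in polynomial time, and $\Phi_0\ge\gamma^2w(A)$. An alive assignment survives a critical step with probability at least $1/|D|$, and it survives every other step by Lemma 4.5. So in each step some choice yields $\Phi_i\ge\Phi_{i-1}$, and we make such a choice. At the end, $\Phi_n$ is the weight of the extended assignments.

Now start with unit weights and perform $M:=\lceil5\gamma^{-2}\log_2(2|A|)\rceil$ rounds. In each round, find a solution as above, append it to $F$, and halve the weights of the assignments that it extends. Each round multiplies the total weight by at most $1-\gamma^2/2$. If $\alpha$ is extended $h$ times, then
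$$2^{-h}\le|A|\,(1-\gamma^2/2)^M\le|A|\,2^{-0.7\gamma^2M}.$$
Hence $h\ge0.7\gamma^2M-\log_2|A|\ge\eta M$. ∎

**Lemma 6.3.** *Let $F$ be as in Lemma 6.2. For every solution $f$ and all nonempty variable sets $Y$ and $Z$, some $g\in F$ agrees with $f$ on at least $\eta|Y|$ variables of $Y$ and on at least $\eta|Z|$ variables of $Z$.*

*Proof.* Let $a(g)$ and $b(g)$ be the fractions of $Y$ and $Z$ on which $g$ agrees with $f$. Their product is the fraction of pairs $(y,z)\in Y\times Z$ for which $g$ extends $f|_{\{y,z\}}$. By Lemma 6.2, the average of this product over $F$ is at least $\eta$. So some $g$ has $a(g)b(g)\ge\eta$. Since both factors are at most one, both are at least $\eta$. ∎

*Proof of Theorem 6.1.* Compute a list $F_i$ for each stage by Lemma 6.2, and apply Lemma 2.2. It remains to show that the lists contain a good sequence.

Let $f_1,\dots,f_\tau$ be an optimal sequence. We may assume that its value $k$ is positive. Let $K_i$ be a set of $k$ variables on which $f_i$ and $f_{i+1}$ agree. Below, the first and the last stage use their only adjacent set as both $Y$ and $Z$.

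For each odd $i$, apply Lemma 6.3 to $f_i$, $K_{i-1}$, and $K_i$ to obtain $g_i\in F_i$. Exactly one of the stages $j$ and $j+1$ is odd. Let $K_j'\subseteq K_j$ be the set on which the solution chosen for that stage agrees with the optimal one. Then $|K'_j|\ge\eta k$.

For each even $i$, apply Lemma 6.3 to $f_i$, $K'_{i-1}$, and $K'_i$ to obtain $g_i\in F_i$. For every $j<\tau$, the solutions $g_j$ and $g_{j+1}$ now agree on at least
$$\eta|K_j'|\ge\eta^2k=\gamma^4k/4$$
variables. ∎

Theorems 3.1, 4.1, 5.1, and 6.1 together prove Theorem 1.1.

**Remark 6.4.** Sections 4 to 6 use nothing about the relation "equal" beyond its being a fixed binary relation on $D$. They therefore also apply when consecutive solutions must *differ* on at least $k$ shared variables, as in the diverse multistage model [14].

## 7 Boolean Languages with a Common Variable Set

In this section we return to the exact setting of [8]. We do not assume constants.

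A Boolean language is *0-valid* or *1-valid* if it is preserved by the respective constant operation. It is *Horn*, *dual Horn*, *bijunctive*, or *affine* if it is preserved by $\wedge$, $\vee$, majority, or $x\oplus y\oplus z$, respectively. Outside these six classes, $\mathrm{CSP}(\Gamma)$ is NP-complete [20]. A bijunctive relation is the conjunction of its projections to at most two coordinates.

**Theorem 7.1.** *Let $\Gamma$ be a finite Boolean language, and consider MsCSP($\Gamma$) with a common variable set, parameterized by $k=n-d$. The problem is fixed-parameter tractable if $\Gamma$ is 0-valid, 1-valid, affine, or both Horn and dual Horn. Otherwise it is W[1]-hard, even if $\tau=2$.*

**Lemma 7.2.** *If $\Gamma$ is Horn and dual Horn, then instances with a common variable set are solvable in $2^{O(k)}N^{O(1)}$ time.*

*Proof.* Let $k\ge1$ and consider one stage. Its solutions are closed under $\wedge$ and $\vee$, and extendability can be tested in polynomial time. Among the variables that take both values, call two equivalent if they are equal in all solutions. If there are fewer than $4k$ classes, then there are fewer than $2^{4k}$ solutions, and we list them all.

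Otherwise, take a set $Y$ of representatives of $4k$ classes. The relation "$x=1$ implies $y=1$ in all solutions" is a partial order on $Y$. Choose $Y'\subseteq Y$ of size $2k$ that is closed under this implication. For each $x\in Y'$, take the least solution with $x=1$. The join $h$ of these solutions is one on $Y'$ and zero on $Y\setminus Y'$. We list $h$, the least solution, and the greatest solution. The latter two are constant on $Y$.

We claim that for any two assignments $f$ and $g$, some listed solution has at least $k$ agreements with each of them.

- If both have at least $k$ ones on $Y$, take the greatest solution.
- If both have at least $k$ zeros on $Y$, take the least solution.
- Otherwise, one has fewer than $k$ ones on $Y$ and the other has fewer than $k$ zeros on $Y$. Then $h$ works.

Hence, in any sequence of value at least $k$, we can replace the solutions by listed ones, one stage at a time, keeping the value at least $k$. Lemma 2.2 completes the algorithm. ∎

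**Lemma 7.3.** *Let $\Gamma$ be Horn, dual Horn, or bijunctive, but in none of the tractable classes of Theorem 7.1. Then the problem with two stages and a common variable set is W[1]-hard.*

*Proof.* We first obtain constants. Negation is not a polymorphism of $\Gamma$. Together with $\wedge$ or $\vee$ it would yield a constant operation. Together with majority it would yield
$$x\oplus y\oplus z=\mathrm{maj}\bigl(\neg\,\mathrm{maj}(x,y,z),\ x,\ \mathrm{maj}(\neg x,y,z)\bigr).$$
So the identity is the only unary polymorphism.

Let $\chi(c_0,c_1)$ be the conjunction of the constraints $R(c_{r_1},\dots,c_{r_m})$ over all $R\in\Gamma$ and $r\in R$. Its solutions are the unary polymorphisms, so it forces $c_0=0$ and $c_1=1$. We include it in both stages, which contributes exactly two agreements. The formulas $\chi(x,c_1)$ and $\chi(c_0,x)$ pin $x$ without using further variables.

Suppose that $\Gamma$ is not dual Horn. Choose $R\in\Gamma$ and $r,t\in R$ with $r\vee t\notin R$. Fill the positions of $R$ with $c_0$, $c_1$, $x$, or $y$ according to whether $(r,t)$ reads $00$, $11$, $10$, or $01$ there. The resulting constraint $A(x,y)$ allows $10$ and $01$ and forbids $11$. If $\Gamma$ is Horn, then it also allows $00$. Dually, if $\Gamma$ is not Horn, then we get a constraint $B(x,y)$ that allows $10$ and $01$ and forbids $00$.

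We reduce from Independent Set with input $(G,\ell)$, using a variable $x_v$ for each vertex $v$.

*Case 1: $\Gamma$ is Horn.* Then it is not dual Horn. Stage one pins all $x_v$ to $1$. Stage two has $A(x_u,x_v)$ for each edge $uv$. The agreeing vertex variables can be precisely the independent sets, so we take $k=\ell+2$. The case that $\Gamma$ is dual Horn is symmetric.

*Case 2: $\Gamma$ is neither Horn nor dual Horn.* Then it is bijunctive, and $A\wedge B$ expresses disequality. Add a variable $\bar x_v$ for each vertex. Stage one pins $x_v$ to $1$ and $\bar x_v$ to $0$. Stage two requires $x_v\ne\bar x_v$.

Choose a relation $R\in\Gamma$ that is not affine. One of its binary projections has exactly three tuples, because all other binary Boolean relations are affine. Choose $r,s,t\in R$ that project to $(\neg\alpha,\beta)$, $(\alpha,\beta)$, and $(\alpha,\neg\beta)$, where $(\neg\alpha,\neg\beta)$ is the missing tuple. Replace $s$ by $\mathrm{maj}(r,s,t)$. Its projection is unchanged, and now $r$ and $t$ differ from $s$ in disjoint sets of positions.

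For each edge $uv$, add an $R$-constraint to stage two as follows.

- Where $r$ differs from $s$, put $x_u$ if $r$ has a one, and $\bar x_u$ otherwise.
- Where $t$ differs from $s$, put $x_v$ if $t$ has a one, and $\bar x_v$ otherwise.
- Elsewhere, put $c_0$ or $c_1$ according to $s$.

For $(x_u,x_v)=00,10,01$, the constraint reads $s,r,t$, respectively. For $11$ it projects to the missing tuple. So again the vertices set to one can be precisely the independent sets. Each contributes two agreements, and we take $k=2\ell+2$. ∎

*Proof of Theorem 7.1.* For 0-valid and 1-valid languages, one constant assignment solves all satisfiable stages. Affine languages are covered by Theorem 5.1, and the last tractable class by Lemma 7.2. If $\Gamma$ lies outside Schaefer's six classes, then the problem is NP-hard for $k=0$. All remaining languages are covered by Lemma 7.3. ∎

**Remark 7.4.** The language consisting of implication and the two constants is Horn and dual Horn. It has no Mal'tsev polymorphism, since such an operation maps $(0,0),(0,1),(1,1)$ to $(1,0)$. So it is tractable with a common variable set and W[1]-hard without one. Unless FPT = W[1], the additional hypothesis in the last sentence of Theorem 3.1 therefore cannot simply be dropped.

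## 8 Conclusion

For finite languages with constants, one algebraic condition governs both the fixed-parameter tractability and the constant-factor approximability of keeping $k$ values from stage to stage, under standard hardness assumptions. With a Mal'tsev polymorphism, a few solutions per stage represent all small partial solutions. Without one, three stages already encode Balanced Biclique.

Three questions remain open. First, our hardness proof for general domains uses constants. What is the classification without them, or for a common variable set when three values generate the domain? Second, which languages become tractable when there are only two stages? Third, can the running time $2^{O(k)}N^{O(1)}$ be achieved deterministically for every Mal'tsev language?
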